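\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{informaltheorem}[theorem]{Informal Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Span}{span}

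\title{The price of coarse routing: Dividing granularity by a constant costs exponentially many experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boix-Adsera and Rigollet proved that some Mixture-of-Experts layer activating $k$ of $m$ experts cannot be approximated by layers activating $k'$ of $m'$ experts when $\binom{m'}{k'}<c\binom mk^{0.99}$. If $k'$ is a constant fraction of $k$, this is only a polynomial lower bound on $m'$. We prove that, under linear routing in dimension $d\ge m\ge k^C$, the number of experts $m'$ must itself be $m^{\Omega(k)}$ whenever $k'\le(1/3-\delta)k$. This is optimal up to the constant in the exponent. The result holds for constant, linear and ReLU activations, and for approximating layers of any prescribed width.
\end{abstract}

\section{Introduction}

A Mixture-of-Experts (MoE) layer stores $m$ small networks, called experts, and evaluates only $k$ of them on each input \cite{shazeer}. The number $k$ is its \textbf{granularity}. Experiments favor high granularity \cite{krajewski,dai}, and Boix-Adsera and Rigollet \cite{BR} gave a theoretical reason. They constructed a layer that cannot be approximated by any layer with $m'$ experts, granularity $k'$ and the same active parameter count, provided that
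\begin{equation}\label{eq:BR}
\binom{m'}{k'}<c\binom mk^{0.99}.
\end{equation}

Condition \eqref{eq:BR} compares the numbers of configurations of active experts. It forces $m'$ to be exponential in $k$ when $k'$ is bounded, but weakens quickly as $k'$ grows. For $k'=k/4$ it says nothing once $m'\ge m^4$. This leaves open an appealing way to lower the granularity: store one expert for each group of four, and let the router choose the right groups. We therefore ask:
\begin{center}
\textit{Can polynomially many experts make up for a constant-factor loss in granularity?}
\end{center}

\paragraph{Our contribution} For the linearly routed architecture of \cite{BR}, the answer is no. The binomial coefficient on the left of \eqref{eq:BR} can be replaced by $m'$ itself, at the cost of a constant factor in the exponent on the right.

\begin{informaltheorem}[Exponential cost of lower granularity]\label{thm:informal}
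There are constants $C,c>0$ with the following property. Let $d\ge m\ge k^C$, let the activation be constant, linear or ReLU, and fix any bound $W$. Then there is a layer $f$ on $\R^d$, with $m$ experts and granularity $k$, such that for Gaussian $x$
\[
\E\|f(x)-f'(x)\|^2\ge c\,\E\|f(x)\|^2
\]
for every layer $f'$ with at most $W$ active neurons, granularity $k'\le ck$, and $m'\le m^{0.33k}$ experts.
\end{informaltheorem}

A bound $m'\ge m^{\Omega(k)}$ holds all the way up to $k'=(1/3-\delta)k$. If $k'=o(k)$ and $m'=m^{o(k)}$, the relative error tends to $1$, so $f'$ does asymptotically no better than the zero function. Conversely, $k'\binom mk$ experts always suffice. Thus, throughout this range of $k'$, the number of experts needed is $\binom mk^{\Theta(1)}$, just as it is for $k'=1$. Table~\ref{tab} compares the bounds.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Granularity & $m'$ ruled out by \cite{BR} & $m'$ ruled out here & $m'$ that suffices\\
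\midrule
$3\le k'\le ck$ & at most $k'\binom mk^{0.99/k'}$ & up to $m^{0.33k}$ & $k'\binom mk$\\[3pt]
$k'=k/4$ & at most $m^4$ & up to $m^{ck}$ & $k'\binom mk$\\
\bottomrule
\end{tabular}
\caption{Experts needed for small relative error, when $d\ge m\ge k^C$ and $k$ is large.}\label{tab}
\end{table}

For ReLU experts, the theorem in \cite{BR} needs experts of width $w\gtrsim\log m$ and active widths $kw=k'w'\le0.99d$. Its authors ask for a separation when $kw=k'w'=2d$. Our result has no width conditions. For $3\le k'\le ck$, condition \eqref{eq:BR} implies $m'\le k'\binom mk^{0.33}\le m^{0.33k}$, so we answer their question in the parameter range of Informal Theorem~\ref{thm:informal}.

The following task gives the intuition: report which input coordinate is the $n$th largest. A layer of granularity $2n-1$ does this with two opposite experts per coordinate, since the pairs belonging to the $n-1$ larger coordinates cancel. Now consider any other layer for this task. Some of its experts switch on as a coordinate climbs to rank $n$. Their scores are linear, so they tend to stay on as the coordinate climbs further. At a typical input, the layer must then carry experts for all of the top $n$ coordinates at once. It can avoid this only if the identities of a few experts encode many of those coordinates, which takes exponentially many experts.

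\paragraph{Proof ingredients} The formal statements are Theorems~\ref{thm:const} and \ref{thm:relu}. Both follow from one coupling, Proposition~\ref{prop:coupling}, which makes the intuition rigorous. It has to overcome two obstacles. First, the cutoff for being active is a complicated function of the input. We replace it by the score of a reference expert taken from a random sample, which divides the input space into few convex cones. Second, these cones may be very thin, so that changing one coordinate changes every active expert. We therefore move along the columns of the cone's covariance matrix. Most columns are close to coordinate vectors, yet they respect the thin directions.

Wide ReLU experts pose a further difficulty, because they can do some of the router's work. We prevent this by concentrating the target function near subspaces of codimension two.

\subsection{Discussion and related work}

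The closest work is \cite{BR}. We take from it the model, the question, and the idea of studying the input covariance on a routing region. Its lower bounds hold for arbitrary routers with few regions. Ours use linearity of the router in an essential way: the target in Section~\ref{sec:const} takes fewer than $m$ values, so an unrestricted router could compute it with one active expert.

Boix-Adsera \cite{secret} used the tools of \cite{BR} to show that narrow MoE layers with few configurations cannot approximate the identity on Gaussian inputs. Su, Tang, Gong and Liu \cite{su} measure expressivity by the number of linear regions, where $\binom mk$ again appears. Wang and E \cite{wang} prove approximation rates for structured targets, and Wong, Goel and Boix-Adser\`a \cite{wong} study low-rank routers. We know of no earlier superpolynomial lower bound on $m'$ when $k/k'$ is bounded.

Several of our tools are classical. Studying the top ranks of an arrangement through a random sample is the method of Clarkson and Shor \cite{CS}. Lemma~\ref{lem:cone}(b) rests on a version of the inertia ellipsoid inclusion of \cite{KLS}. Directional operators that annihilate sums of ridge functions appear in \cite{DS}, and a related weakness of such sums underlies the depth separation of \cite{ES}.

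\section{Notation and preliminaries}

\paragraph{Notation} The coordinates of $x\in\R^d$ are $x_0,\dots,x_{d-1}$, and $[M]=\{1,\dots,M\}$. We write $x_I$ for the coordinates in $I$ and $x_{-I}$ for all the others. The measure $\gamma$ is the standard Gaussian, $B(z,\rho)$ is an open ball, and $u_+=\max(u,0)$. Constants in $O(\cdot)$ are universal unless stated otherwise. The relative error is
\[
\err(f,f')=\E_\gamma\|f-f'\|^2\big/\E_\gamma\|f\|^2 .
\]

\paragraph{Mixture of Experts architecture} As in \cite{BR}, an $(m,k,w,d)$-MoE has distinct routing vectors $r_1,\dots,r_m\in\R^d$ and matrices $A_a,B_a\in\R^{d\times w}$. Expert $a$ has \emph{score} $\ip{r_a}{x}$. Let $T(x)$ be the set of the $k$ experts with the highest scores, with ties broken by index. The layer computes
\[
f(x)=\sum_{a\in T(x)}A_a\sigma(B_a^\top x).
\]
A \emph{tie hyperplane} is a set $(r_a-r_{a'})^\perp$ with $a\ne a'$. We call the target $f$ the \emph{teacher} and the approximating $(m',k',w',d)$-MoE $f'$ the \emph{student}. In the lower bounds, $r_a$ and $T$ always refer to the student.

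\paragraph{Parameters} Throughout, we set
\[
M=\lfloor\min(m,d)/4\rfloor,\qquad \Lambda=k\log M,\qquad \rho=e^{-4\Lambda},\qquad s=\frac{\log m'}{\log(M/\Lambda^{40})},
\]
and we assume that
\begin{equation}\label{eq:regime}
M\ge\max(3,\Lambda^{100}).
\end{equation}
Roughly, the student has $M^s$ experts. Our bounds have two free parameters, an integer $\ell\ge1$ and a real number $N\ge\ell$. They involve the tail probability
\[
\beta=\P[\Bin(k',\ell/N)\ge\ell].
\]
With $\theta=k'/N$, Markov's inequality gives $\beta\le\theta$, and Chernoff's gives $\beta\le(\theta e^{1-\theta})^\ell$ if $\theta\le1$.

\begin{remark}[Other input distributions]
If $f$ and $f'$ both have constant, linear or ReLU activation, the same for both, then they are positively homogeneous of the same degree. Their relative error is then unchanged if $\gamma$ is replaced by $N(0,\Id/d)$ or by the uniform distribution on the ball.
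\end{remark}

A lower bound on $\err(f,\cdot)$ passes, with arbitrarily small loss, to all functions close enough to $f$ in $L^2(\gamma)$. We may therefore use any nonzero $L^2$ limit of $(m,k,w,d)$-MoEs as a teacher. The following lemma takes care of divisibility.

\begin{lemma}[Padding]\label{lem:pad}
Let $\sigma$ be constant, linear or ReLU. Let $f_0$ be an MoE with at most $3M$ experts of width one and granularity $k_0\in\{k-2,k-1,k\}$. Then $1[x_0>0]f_0(x)$ is an $L^2(\gamma)$ limit of $(m,k,w,d)$-MoEs, for every $w\ge1$.
\end{lemma}
\begin{proof}
Add zero neurons to reach width $w$, and zero experts to reach $m$ experts. Give $k-k_0$ of the new experts distinct positive multiples of $\Theta e_0$ as routing vectors. Give the others, of which there are at least $k$, distinct negative multiples. Let $\Theta\to\infty$ and use dominated convergence.
\end{proof}

\section{The exponential cost of lower granularity}

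We begin with the constant activation, where the coupling gives the result in a few lines, and then treat linear and ReLU activations. Both theorems are vacuous unless $k$ exceeds a large universal constant and $N+\ell s\le k$. We assume this in their proofs and in the supporting statements. In particular,
\begin{equation}\label{eq:sizes}
N\le k\le\Lambda,\qquad (m')^\ell\le e^\Lambda,\qquad M^3\le e^\Lambda .
\end{equation}

\subsection{Separation for the constant activation $\sigma(t)=1$}\label{sec:const}

Here each expert outputs a fixed vector $u_a$. We let the student weight its active experts arbitrarily:
\begin{equation}\label{eq:weighted}
f'(x)=\sum_{a\in T(x)}\omega_a(x)\,u_a,\qquad \omega_a:\R^d\to\R\text{ measurable}.
\end{equation}
This includes equal weights and softmax weights.

\begin{theorem}[Constant activation]\label{thm:const}
There is a universal constant $C$ such that the following holds under \eqref{eq:regime}. For $\sigma=1$ and every $w\ge1$, there is an $(m,k,w,d)$-MoE $f$ such that every student \eqref{eq:weighted} satisfies, for all $\ell$ and $N$,
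\[
\err(f,f')\ge1-\frac{2(N+\ell s)}k-\beta-\frac Ck .
\]
\end{theorem}

We first describe the inputs on which the student will be tested. For $I\subseteq[M]$ of size $h$, let $L_I$ be the subspace of points whose coordinates in $I$ are all equal, and let $\gamma_I$ be the standard Gaussian on $L_I$. Call the common value of these coordinates the \emph{level}. Define
\[
Z_{I,n}=\{z\in L_I:\ z_0>0,\text{ and exactly $n-h$ of }z_1,\dots,z_M\text{ exceed the level}\}.
\]
Let $\nu_{h,n,b}$ be the following law of a pair $(z,I)$. The set $I$ is uniform among the $h$-subsets of $[M]$. Given $I$, the point $z$ has $\gamma_I$-density proportional to $z_0^b\,1[z\in Z_{I,n}]$.

The next proposition says that a single small pool $\cA$ of experts governs the routing for many different choices of $I$.

\begin{proposition}[Coupling]\label{prop:coupling}
Fix the student's router, and let $\nu=\nu_{h,n,b}$ with $h\in\{1,3\}$, $3\le n\le k$ and $b\in\{0,2,4\}$. On one probability space there are random sets $\cA\subseteq[m']$ and $F,I\subseteq S\subseteq[M]$ with $|S|=n$, a random point $z$, and an event $\cE$, with these properties.
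\begin{enumerate}[(a)]
\item Given $(\cA,S,F)$, the set $I$ is a uniform $h$-subset of $S$. Also, $\E|\cA|\le N$ and $\E|F|\le\ell s+2$.
\item $\P[I\cap F=\emptyset\text{ and $\cE$ fails}]\le\beta+O(1/k)$.
\item $\E[\Phi(z,I)1_\cE]\le\E_\nu\Phi+O(1/k)$ for every measurable $\Phi$ with values in $[0,1]$.
\item On $\cE$ we have $T(z)\subseteq\cA$. If in addition $T$ is not constant on $B(z,\rho)$, then there are distinct $a,a'\in\cA$ for which $u=r_a-r_{a'}$ satisfies $\|u_{-I}\|\le\|u\|/k$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:coupling}. There, $S$ indexes the $n$ largest of $x_1,\dots,x_M$ for a random input $x$, and $\cA$ consists of the roughly $N$ best experts at $x$. The point $z$ is obtained by lowering the coordinates in $I$. The set $F$ holds the exceptional coordinates, whose lowering may bring in experts from outside $\cA$.

\begin{proof}[Proof of Theorem~\ref{thm:const}]
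Let $n=\lceil k/2\rceil$. For each $i\in[M]$, take an expert with routing vector $e_i+\eta e_0$ and output $e_i$, and an expert with routing vector $e_i$ and output $-e_i$. Use granularity $2n-1$, apply Lemma~\ref{lem:pad}, and let $\eta\downarrow0$. This gives the teacher
\[
f(x)=1[x_0>0]\,e_{i(x)},
\]
where $i(x)$ is the index of the $n$th largest of $x_1,\dots,x_M$. Given $x_0>0$, the pair $(x,\{i(x)\})$ has law $\nu=\nu_{1,n,0}$.

Let $\Phi(z,\{i\})$ be the squared distance from $e_i$ to $\Span\{u_a:a\in T(z)\}$. Then $\err(f,f')\ge\E_\nu\Phi$. Apply Proposition~\ref{prop:coupling}, write $I=\{i\}$, and let $\Pi$ be the orthogonal projection onto $\Span\{u_a:a\in\cA\}$. By (d), $\Phi(z,I)\ge1-\|\Pi e_i\|^2$ on $\cE$. So (c) gives
\[
\E_\nu\Phi\ge\P[\cE]-\E\|\Pi e_i\|^2-O(1/k).
\]
By (a) and (b), $\P[\cE]\ge1-(\ell s+2)/n-\beta-O(1/k)$. By (a), $\E\|\Pi e_i\|^2\le\E[\tr\Pi]/n\le N/n$. The theorem follows because $n\ge k/2$.
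\end{proof}

\subsection{Separation for linear and ReLU activations}

\begin{theorem}[Linear and ReLU activations; any width]\label{thm:relu}
There is a universal constant $C$ such that the following holds under \eqref{eq:regime}. Let $\sigma$ be constant, linear or ReLU, and let $w,W\ge1$. There is an $(m,k,w,d)$-MoE $f$ with activation $\sigma$ such that every $(m',k',w',d)$-MoE $f'$ with $k'w'\le W$, and with any measurable activation, satisfies, for all $\ell$ and $N$,
\[
\err(f,f')\ge\Big(1-\frac{3(N+\ell s)}k\Big)_+^3-\beta-\frac Ck .
\]
\end{theorem}

A wide expert can output in many directions, so we now count dimensions among the routing vectors. For this we need a teacher that forces the student's routing to change at prescribed places.

Let $\kappa=\lfloor k/3\rfloor$ and $\eta>0$. For each $i\in[M]$, take three experts with
\[
\text{routing vectors }\ e_i+\eta e_0,\ \ e_i,\ \ e_i-\eta e_0
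\qquad\text{and outputs }\ \sigma(x_0)e_1,\ \ -2\sigma(x_0)e_1,\ \ \sigma(x_0)e_1 .
\]
Use granularity $3\kappa$, and let $f_\eta$ be the teacher given by Lemma~\ref{lem:pad}. The outputs cancel unless three coordinates nearly tie at the cutoff. Near such a tie, $f_\eta$ is a small two-dimensional bump, which no single network with $W$ neurons can approximate. Appendix~\ref{app:bump} turns this into the following statement.

\begin{lemma}[The routing must change near each bump]\label{lem:bump}
Let $b=2$ for the constant activation and $b=4$ for linear or ReLU activation. Fix $m,k,d,W$. As $\eta\downarrow0$, uniformly over students with $k'w'\le W$,
\[
\err(f_\eta,f')\ge\min_{n\in\{\kappa+1,\kappa+2\}}\nu_{3,n,b}\big[T\text{ is constant on }B(z,\rho)\big]-o(1).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:relu}]
Choose $\eta$ so that the $o(1)$ term is at most $1/k$. Fix $n\in\{\kappa+1,\kappa+2\}$, so $n\ge k/3$, and apply Proposition~\ref{prop:coupling} with $h=3$.

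Let $V=\Span\{r_a:a\in\cA\}$. We claim that there is a set $Q\subseteq S$, determined by $(\cA,S)$, such that $|Q|\le|\cA|$ and
\begin{equation}\label{eq:pivot}
|u_i|\le\sum_{l\in Q}|u_l|\qquad\text{for all }u\in V\text{ and }i\in S.
\end{equation}
This is the usual maximal-volume argument. Form a matrix whose columns are a basis of $\{u_S:u\in V\}$. Let $Q$ index the rows of a maximal square submatrix with the largest absolute determinant. By Cramer's rule, every row is a combination of the rows in $Q$ with coefficients in $[-1,1]$, which gives \eqref{eq:pivot}.

Suppose that $I\cap Q=\emptyset$. Since $|Q|\le k$, \eqref{eq:pivot} gives $\|u\|^2\le(3k+1)\|u_{-I}\|^2$ for all $u\in V$. So no nonzero $u\in V$ has $\|u_{-I}\|\le\|u\|/k$. If $\cE$ also holds, (d) shows that $T$ is constant on $B(z,\rho)$. By (c) and (b),
\[
\nu_{3,n,b}[T\text{ is constant on }B(z,\rho)]\ge\P[I\cap(F\cup Q)=\emptyset]-\beta-O(1/k).
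\]
Finally, (a) and Jensen's inequality give
\[
\P[I\cap(F\cup Q)=\emptyset]\ge\E\Big(1-\frac{|F|+|\cA|+2}n\Big)_+^3\ge\Big(1-\frac{3(N+\ell s)}k\Big)_+^3-O(1/k).\qedhere
\]
\end{proof}

\subsection{The number of experts needed}

Choosing $\ell$ and $N$ gives the statements in the introduction.

\begin{corollary}\label{cor}
There are universal constants $C,c>0$ such that, for $k\ge2$ and $d\ge m\ge k^C$, the teacher and students of Theorem~\ref{thm:relu} satisfy the following.
\begin{enumerate}[(i)]
\item If $k'\le ck$ and $m'\le m^{0.33k}$, then $\err(f,f')\ge c$.
\item If $k'=o(k)$ and $m'=m^{o(k)}$, then $\err(f,f')\ge1-o(1)$.
\item For each $\delta>0$ there is $c_\delta>0$ such that $\err(f,f')\ge c_\delta$ whenever $k\ge1/c_\delta$, $k'\le(1/3-\delta)k$ and $m'\le m^{c_\delta k}$.
\end{enumerate}
In the setting of Theorem~\ref{thm:const}, the same holds with $0.49$ in place of $0.33$ and $1/2$ in place of $1/3$.
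\end{corollary}
\begin{proof}
For large $C$, condition \eqref{eq:regime} holds and $\log(M/\Lambda^{40})\ge0.995\log m$. Taking $\ell=1$ and $N=\sqrt{kk'}$ gives
\[
\err(f,f')\ge(1-3s/k)_+^3-O\big(\sqrt{k'/k}\big),
\]
which proves (i) and (ii). For (iii), take $N=(1/3-\delta/2)k$. By Chernoff's bound, some $\ell$ depending only on $\delta$ makes $\beta\le\delta^3/4$. For small $c_\delta$ we have $N\ge\ell$ and $3\ell s/k\le\delta/2$, so the error is at least $3\delta^3/4-O(1/k)$. The argument from Theorem~\ref{thm:const} is the same.
\end{proof}

The next observation shows that the exponent has the right order, even with essentially equal active widths.

\begin{proposition}[Upper bound]\label{prop:upper}
For constant, linear or ReLU activation and any $k'\ge1$, every $(m,k,w,d)$-MoE is an $L^2(\gamma)$ limit of $(k'\binom mk,k',\lceil kw/k'\rceil,d)$-MoEs.
\end{proposition}
\begin{proof}
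For each $k$-subset $S$ of the experts, let $r_S$ be the sum of their routing vectors. For almost every $x$, the active set is the unique maximizer of $\ip{r_S}x$. Divide the $kw$ neurons of $S$ among $k'$ new experts, whose routing vectors are distinct small perturbations of $r_S$. Let the perturbations tend to zero and use dominated convergence.
\end{proof}

\section{Limitations and future directions}

Our theorems require $m$ and $d$ to exceed a large power of $k$, and their constants give no information at the sizes of current models. The results of \cite{BR} cover cases that ours do not: $m$ proportional to $k$, dimension as small as $Ck(\log m)^2$, and arbitrary routers. They also have the better exponent for $k'\le2$. Whether an exponential bound on $m'$ holds when $m$, $k$ and $k'$ are all proportional remains open. So do the best constant in the exponent and the case of $k'$ close to $k$.

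The teachers are worst-case constructions that rely on cancellation. The limiting teacher of Theorem~\ref{thm:const} has unit norm on half of the input space. The teacher of Theorem~\ref{thm:relu} is concentrated on a set of very small probability, which depends on $W$. Finally, the proof uses that routing regions are cones, so it does not cover routers with bias terms.

\appendix

\section{Proof of the coupling, Proposition~\ref{prop:coupling}}\label{app:coupling}

The proof has four parts.
\begin{enumerate}
\item We find directions, close to the coordinate axes, along which a cone is stable (Appendix~\ref{app:cone}).
\item We restrict the level to a typical range (Appendix~\ref{app:level}).
\item We define the pool and show that lowering a coordinate rarely adds to it (Appendix~\ref{app:lower}).
\item We construct $z$ and compare its law with $\nu$ (Appendix~\ref{app:finish}).
\end{enumerate}
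Recall that $\Lambda\ge k$ is larger than a universal constant. We have not optimized the powers of $\Lambda$.

\subsection{Gaussian measure on a cone}\label{app:cone}

We use three standard facts.
\begin{enumerate}[(F1)]
\item Integrating a log-concave function over some of its variables gives a log-concave function \cite{prekopa}.
\item The standard Gaussian conditioned on a convex set of positive measure has covariance $\Sigma\preceq\Id$ \cite{BL}.
\item A nonnegative random variable with a log-concave density has standard deviation at most its mean. This holds for every distribution on $[0,\infty)$ with increasing hazard rate \cite{BMP}.
\end{enumerate}

\begin{lemma}\label{lem:cone}
Let $K=\{x:\ip gx\ge0\text{ for all }g\in\mathcal G\}$, where $\mathcal G$ is a finite set of nonzero vectors, and suppose that $\gamma(K)\ge e^{-2\Lambda}$. Let $\mu$ and $\Sigma$ be the mean and covariance of $\gamma$ conditioned on $K$. Put $v_i=\Sigma e_i$ and $\|g\|_\Sigma=(g^\top\Sigma g)^{1/2}$.
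\begin{enumerate}[(a)]
\item We have $\|v_i\|\le1$ and $\sum_i\|v_i-e_i\|^2\le4\Lambda$. For every $g\in\R^d$, $\sum_i\ip g{v_i}^2\le\|g\|_\Sigma^2$.
\item For $0\le\lambda\le1$ we have $\gamma(K+\lambda\mu)\ge(1-6\lambda\Lambda)\gamma(K)$. Also, $K+\lambda\mu+\Sigma^{1/2}u\subseteq K$ whenever $\|u\|\le\lambda$.
\item There are $\theta_i\ge0$ with $\sum_i\theta_i^2\le16\Lambda^2$ such that $\gamma(K+[-t,t]v_i)\le e^{t\theta_i}\gamma(K)$ for all $t\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\E_K$ for expectation conditioned on $K$. Jensen's inequality gives
\[
e^{\|\mu\|^2}\le\E_Ke^{\ip\mu x}\le e^{\|\mu\|^2/2}/\gamma(K),
\]
so $\|\mu\|^2\le4\Lambda$.

(a) Conditioning on a cone does not change the law of $\|x\|$. Hence $\tr(\Id-\Sigma)=\|\mu\|^2$. By (F2), $(\Id-\Sigma)^2\preceq\Id-\Sigma$ and $\Sigma^2\preceq\Sigma\preceq\Id$. The three claims follow.

(b) By (F1) and (F3),
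\begin{equation}\label{eq:cv}
\|g\|_\Sigma\le\ip g\mu\qquad\text{for all }g\in\mathcal G.
\end{equation}
Thus $\lambda\mu+\Sigma^{1/2}u\in K$ for $\|u\|\le\lambda$, and the inclusion follows from $K+K\subseteq K$. The measure bound follows from
\begin{equation}\label{eq:shift}
\frac{\gamma(K+\lambda\mu)}{\gamma(K)}=\E_Ke^{-\lambda\ip\mu x-\lambda^2\|\mu\|^2/2}\ge e^{-(\lambda+\lambda^2/2)\|\mu\|^2}.
\end{equation}

(c) For $\zeta\in\R^{\mathcal G}$, let $\Psi(\zeta)=\log\gamma\{x:\ip gx\ge-\zeta_g\text{ for all }g\in\mathcal G\}$. This function is concave by (F1), nondecreasing in each coordinate, and finite near $0$. So there are weights $\alpha_g\ge0$ with
\[
\Psi(\zeta)\le\Psi(0)+\sum_g\alpha_g\zeta_g\qquad\text{for all }\zeta.
\]
The choice $\zeta_g=-\lambda\ip g\mu$ describes $K+\lambda\mu$. Using \eqref{eq:shift} and letting $\lambda\downarrow0$ gives $\sum_g\alpha_g\ip g\mu\le\|\mu\|^2$.

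Put $\theta_i=\sum_g\alpha_g|\ip g{v_i}|$. The choice $\zeta_g=t|\ip g{v_i}|$ describes a superset of $K+[-t,t]v_i$, which proves the measure bound. By the triangle inequality, (a) and \eqref{eq:cv},
\[
\Big(\sum_i\theta_i^2\Big)^{1/2}\le\sum_g\alpha_g\|g\|_\Sigma\le\|\mu\|^2\le4\Lambda.\qedhere
\]
\end{proof}

\subsection{Typical levels}\label{app:level}

Let $\phi$ be the standard normal density and $p=p(t)$ its upper tail. Define
\[
H(t)=\phi(t)/p(t),\qquad P_n(t)=\P[\Bin(M,p)=n],\qquad S_t(x)=\{i\in[M]:x_i>t\}.
\]
Under $\nu$, the level $t$ has density proportional to $\phi^hp^{n-h}(1-p)^{M-n}$, hence to $H^hP_n$. Let $\nu_t$ be the conditional law of $(z,I)$ given the level.

Let $\pi_t$ be the law on $\R^d$ with $\gamma$-density proportional to $x_0^b\,1[x_0>0,\ |S_t(x)|=n]$. Draw $x\sim\pi_t$ and a uniform $h$-subset $I$ of $S_t(x)$. Given $I$, the vectors $x_I$ and $x_{-I}$ are independent, and $x_{-I}$ has Lebesgue density
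\begin{equation}\label{eq:psi}
\psi(u)\ \propto\ u_0^b\,e^{-\|u\|^2/2}\;1\big[u_0>0,\ \#\{l\in[M]\setminus I:u_l>t\}=n-h\big].
\end{equation}
Let $x^I$ be $x$ with its coordinates in $I$ reset to $t$. Then $(x^I,I)$ has law $\nu_t$.

Call $t$ \emph{typical} if $M^{-2}\le p(t)\le\Lambda^5/M$ and $P_n(t)\ge\Lambda^{-5}$.

\begin{lemma}\label{lem:level}
Under $\nu$, the level is typical with probability $1-O(1/\Lambda)$. Every typical $t$ satisfies
\begin{gather}
\sqrt{\log M}\le t\le\sqrt\Lambda,\qquad 2e^{-t^2/2}\le\Lambda^6/M,\label{eq:t}\\
\pi_t(E)\le2\Lambda^9\gamma(E)+O(1/\Lambda)\quad\text{for all measurable }E.\label{eq:tilt}
\end{gather}
\end{lemma}
\begin{proof}
We use the standard bounds $t\le H(t)\le1+t_+$, and $p(t)\le e^{-t^2/2}$ for $t\ge0$. A typical $t$ has $M^{-2}\le p\le M^{-0.95}$, so $\sqrt{\log M}\le t\le2\sqrt{\log M}$. Together with $e^{-t^2/2}=\sqrt{2\pi}Hp$, this gives \eqref{eq:t}. On $\{x_0\le\Lambda\}$, the $\gamma$-density of $\pi_t$ is at most $2\Lambda^4/P_n(t)$. Since $\pi_t[x_0>\Lambda]=O(1/\Lambda)$, this gives \eqref{eq:tilt}.

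Suppose that $h=1$. Then $p$ is the $n$th smallest of $M$ independent uniform variables. It has mean $n/(M+1)$ and density $nP_n/p$. The level is therefore atypical with probability at most
\[
\frac1M+\frac n{\Lambda^5}+\int_{M^{-2}}^1\frac{n\Lambda^{-5}}p\,dp=O(\Lambda^{-4}).
\]
For $h=3$, this law is reweighted by $H^2/\E H^2$, with expectations taken under the $h=1$ law. We have $\E H^2\ge1$ by \eqref{eq:t}. Also $\E H^4=O(\log^2M)$, because the level is at most the maximum of $M$ Gaussians. By Cauchy--Schwarz, the atypical probability is $O(\Lambda^{-2}\log M)=O(1/\Lambda)$.
\end{proof}

\subsection{Lowering a coordinate rarely adds experts to the pool}\label{app:lower}

Fix a set $R\subseteq[m']$ of sampled experts, and first suppose that $|R|\ge\ell$. Classify inputs by the ordered list of the $\ell$ best experts in $R$. This divides $\R^d$ into at most $(m')^\ell\le e^\Lambda$ closed polyhedral cones with disjoint nonempty interiors, which we call \emph{cells}. Almost every $x$ lies in a unique cell $K(x)$.

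The \emph{reference} of a cell is the last expert $j$ on its list. On that cell, put $g_a=r_a-r_j$, and define
\[
\cA(x)=\{a\in[m']:\ip{g_a}x\ge0\},\qquad
D(x)=\{y\in K(x):\ip{g_a}y\le0\text{ for all }a\notin\cA(x)\}.
\]
Thus $\cA(x)$ is the pool of experts scoring at least as high as the reference. The set $D(x)$ is convex, and on it no expert outside the pool overtakes the reference.

The objects $\mu,\Sigma,v_i,\theta_i$ of Lemma~\ref{lem:cone} always refer to the cell under discussion. For $a\ne j$, put $w_a=\Sigma g_a/\|g_a\|_\Sigma$. Then $w_a=\Sigma^{1/2}u$ for a unit vector $u$, so $\|w_a\|\le1$, and $\ip{g_a}{w_a}=\|g_a\|_\Sigma$.

Call a cell \emph{heavy} if $\gamma(K)\ge e^{-2\Lambda}$. With $\epsilon=\Lambda^{-18}$, the exceptional coordinates of a heavy cell are
\[
\cL(K)=\{i\in[M]:\|v_i-e_i\|>\epsilon\text{ or }\theta_i>\epsilon\}.
\]
For other cells put $\cL(K)=\emptyset$. Lemma~\ref{lem:cone} gives
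\begin{equation}\label{eq:list}
|\cL(K)|\le(4\Lambda+16\Lambda^2)/\epsilon^2\le\Lambda^{39}.
\end{equation}

If $|R|<\ell$, use the single cell $\R^d$ with no reference, and set $\cA(x)=[m']$, $D(x)=\R^d$, $v_i=e_i$ and $\cL=\emptyset$.

Call $x$ \emph{good} if the following hold:
\begin{itemize}
\item the cell $K(x)$ is heavy;
\item $|\ip xu|\le\Lambda\|u\|$ for each of the vectors $u=v_i-e_i$, $i\in[M]$, and $u=w_a$, over all cells;
\item the ball $B(x,2\rho)$ meets no tie hyperplane.
\end{itemize}
By \eqref{eq:sizes}, there are at most $2e^{2\Lambda}$ such vectors and $e^{2\Lambda}$ tie hyperplanes. A union bound gives $\gamma[x\text{ is not good}]=O(e^{-\Lambda})$. Finally, call $R$ \emph{regular} if $\E_\gamma|\cA(x)|\le\Lambda^2$.

\begin{lemma}[Lowering one coordinate]\label{lem:lower}
Let $R$ be regular and $t$ typical. Apart from a set of $\gamma$-measure $O(\Lambda^{-10})$, every good $x$ satisfies
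\[
x-tv_i\in D(x)\qquad\text{for all }i\in S_t(x)\setminus\cL(K(x)).
\]
\end{lemma}
\begin{proof}
We may assume that $|R|\ge\ell$.

\emph{Step 1: raising a random coordinate rarely removes an expert from the pool.} Let $Y_i$ be the set of $y$ such that, with the objects of the cell $K(y)$,
\[
0\le\ip{g_a}y<t|\ip{g_a}{v_i}|\quad\text{for some }a\ne j.
\]
We claim that
\begin{equation}\label{eq:Y}
\frac1M\sum_{i\in[M]}\gamma(Y_i)=O(\Lambda^{-16}).
\end{equation}
Put $\lambda=\Lambda^{-17}$ and $\xi=\Lambda^{-35}$. For a heavy cell $K$ and $a\ne j$, let
\[
U_{K,a}=\{y\in K+\lambda\mu:\ y\text{ is good and }0\le\ip{g_a}y<\xi\|g_a\|_\Sigma\}.
\]
Consider the translates $U_{K,a}+l\xi w_a$ for integers $0\le l\le\lambda/\xi$. They are disjoint, since $\ip{g_a}\cdot$ takes disjoint ranges of values on them. By Lemma~\ref{lem:cone}(b), they lie in $\{y\in K:\ip{g_a}y\ge0\}$. Since $|\ip y{w_a}|\le\Lambda$ for good $y$, each has measure at least $e^{-\lambda\Lambda-\lambda^2/2}\gamma(U_{K,a})\ge\gamma(U_{K,a})/2$. Therefore
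\[
\sum_{K,a}\gamma(U_{K,a})\le\frac{2\xi}\lambda\,\E_\gamma|\cA(y)|\le2\Lambda^{-16}.
\]
By Lemma~\ref{lem:cone}(b), the sets $K\setminus(K+\lambda\mu)$ of the heavy cells have total measure at most $6\Lambda^{-16}$.

So, outside a set of measure $O(\Lambda^{-16})$, every $a\in\cA(y)\setminus\{j\}$ has $\ip{g_a}y\ge\xi\|g_a\|_\Sigma$. By Lemma~\ref{lem:cone}(a), such a point $y$ belongs to at most $|\cA(y)|t^2/\xi^2$ of the sets $Y_i$. These points contribute at most $\Lambda^2t^2/(\xi^2M)\le\Lambda^{-27}$ to \eqref{eq:Y}, which proves the claim.

\emph{Step 2: reversing the move.} For a heavy cell $K$ and $i\in[M]\setminus\cL(K)$, let
\[
X_{K,i}=\{x\in K:\ x\text{ is good},\ x_i>t,\ x-tv_i\notin D(x)\}.
\]
Take $x\in X_{K,i}$ and $y=x-tv_i$. We have $\ip x{v_i}\ge t-\epsilon\Lambda$ and $\|v_i\|\le1$. By \eqref{eq:t}, the ratio of the Gaussian density at $x$ to that at $y$ is
\[
e^{-t\ip x{v_i}+t^2\|v_i\|^2/2}\le2e^{-t^2/2}\le\Lambda^6/M .
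\]
If $y\notin K$, then $y$ lies in $(K+[-t,t]v_i)\setminus K$. This set has measure at most $2t\epsilon\gamma(K)$ by Lemma~\ref{lem:cone}(c). If $y\in K$, then some $a$ has $\ip{g_a}y>0>\ip{g_a}x$. In that case $y\in Y_i$, unless $y$ lies on the boundary of $K$, which is a null set. Summing and using \eqref{eq:Y},
\[
\sum_{K,i}\gamma(X_{K,i})\le\frac{\Lambda^6}M\sum_{i\in[M]}\big(2t\epsilon+\gamma(Y_i)\big)=O(\Lambda^{-10}).\qedhere
\]
\end{proof}

\subsection{Construction of the coupling}\label{app:finish}

Put each student expert in $R$ independently with probability $\ell/N$. Independently of $R$, draw $t$ from its law under $\nu$, then $x\sim\pi_t$, and then a uniform $h$-subset $I$ of $S=S_t(x)$. Set
\[
\cA=\cA(x),\qquad F=S\cap\cL(K(x)).
\]

\paragraph{Proof of (a)} The statement about $I$ holds by construction. Given $x$, list the experts by decreasing score. Then $|\cA|$ is the position of the $\ell$th sampled expert, truncated at $m'$. Its mean is at most $\ell/(\ell/N)=N$.

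Given $R$, the set $S$ is a uniform $n$-subset of $[M]$. By \eqref{eq:list} and a union bound over cells, every integer $u\ge1$ satisfies
\[
\P[|F|\ge u]\le(m')^\ell(\Lambda^{39}n/M)^u\le(\Lambda^{40}/M)^{u-\ell s}.
\]
Summing over $u>\lceil\ell s\rceil$ gives $\E|F|\le\ell s+2$.

\paragraph{The point $z$} Put $\tau=\Lambda^{-16}$. Let $\cE_0$ be the event that $I\cap F=\emptyset$ and that all of the following hold:
\begin{enumerate}[(i)]
\item $R$ is regular, $t$ is typical, and $x$ is good;
\item $x-tv_i\in D(x)$ for every $i\in I$;
\item $x_0\ge\tau$, and $|x_l-t|\ge\tau$ for every $l\in[M]$;
\item $x_i\le13t/12$ for every $i\in I$.
\end{enumerate}
Each condition costs probability $O(1/\Lambda)$. For (i), use Markov's inequality, Lemma~\ref{lem:level} and \eqref{eq:tilt}. For (ii), use Lemma~\ref{lem:lower} and \eqref{eq:tilt}. For (iii), the set where $|x_0|<\tau$ or some $|x_l-t|<\tau$ has $\gamma$-measure $O(\tau+\tau Me^{-t^2/2})=O(\Lambda^{-10})$, so \eqref{eq:tilt} applies again. For (iv), each $x_i$ with $i\in I$ is a Gaussian conditioned to exceed $t$, and $p(13t/12)/p(t)\le e^{-t^2/12}\le M^{-1/12}$. Hence
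\begin{equation}\label{eq:E0}
\P[I\cap F=\emptyset\text{ and $\cE_0$ fails}]=O(1/\Lambda).
\end{equation}

On $\cE_0$, the principal submatrix $\Sigma_{II}$ is within $2\epsilon$ of the identity in operator norm. Define
\[
\Delta=\Sigma_{II}^{-1}(x_I-t\mathbf 1),\qquad z=x-\sum_{i\in I}\Delta_iv_i ,
\]
so that $z_I=t\mathbf 1$. Off $\cE_0$, put $z=x^I$.

On $\cE_0$ we have $|\Delta_i-(x_i-t)|=O(\epsilon t)<\tau$. By (iii) and (iv), $\Delta_i>0$ and $\sum_i\Delta_i\le t/2$. So $z$ is a convex combination of $x$ and the points $x-tv_i$, with weight at least $1/2$ on $x$. The convex set $D(x)$ contains the points $x-tv_i$ by (ii). It contains $B(x,2\rho)$ because $x$ is good. Therefore
\begin{equation}\label{eq:ball}
B(z,\rho)\subseteq D(x)\subseteq K(x)\qquad\text{on }\cE_0 .
\end{equation}

\paragraph{The law of $z$} We claim that, for measurable $\Phi\ge0$, which may depend on $R$,
\begin{equation}\label{eq:dom}
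\E[\Phi(z,I)1_{\cE_0}\mid R,t]\le(1+O(1/\Lambda))\,\E_{\nu_t}\Phi .
\end{equation}
Fix $I$ and $x_I$ as well, and consider the map $x_{-I}\mapsto z_{-I}$ on $\cE_0$. On each cell it is a translation by the fixed vector
\[
c=-\sum_{i\in I}\Delta_i(v_i-e_i)_{-I}.
\]
By \eqref{eq:ball}, $z$ lies in the interior of the cell of $x$. So the map is injective and preserves Lebesgue measure. Moreover,
\[
\|c\|\le t\epsilon/2\le\tau/\Lambda,\qquad |\ip{x_{-I}}c|\le\tfrac t2\,\epsilon\,(\Lambda+\|x_I\|)\le1/\Lambda .
\]
By (iii), the translation leaves the indicator in \eqref{eq:psi} unchanged. It changes each of the other two factors by a factor $1+O(1/\Lambda)$. Thus $\psi(x_{-I})\le(1+O(1/\Lambda))\psi(z_{-I})$. Changing variables and averaging over $I$ and $x_I$ proves \eqref{eq:dom}.

\paragraph{Proof of (b) and (c)} Let $\cE$ be the event that $\cE_0$ holds, together with the following:
\begin{enumerate}[(i),start=5]
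\item $|T(z)\cap R|<\ell$;
\item every tie hyperplane that meets $B(z,\rho)$ has a unit normal $u$ with $\|u_{-I}\|\le1/k$.
\end{enumerate}
Part (c) follows from \eqref{eq:dom}.

For a fixed point $z$, condition (v) fails with probability exactly $\beta$ over $R$. By \eqref{eq:dom}, the probability that $\cE_0$ holds and (v) fails is at most $\beta+O(1/\Lambda)$.

For (vi), \eqref{eq:dom} lets us replace $z$ by $x^I$. Fix a typical $t$, a set $I$, and a unit vector $u$ with $\|u_{-I}\|>1/k$. Under $\gamma$, the variable $\ip u{x^I}$ is Gaussian with standard deviation above $1/k$. So $\gamma[|\ip u{x^I}|<\rho]\le k\rho$. The union over all $I$ and all tie hyperplanes has measure at most $M^3(m')^2k\rho\le ke^{-\Lambda}$. By \eqref{eq:tilt}, condition (vi) costs $O(1/\Lambda)$. Together with \eqref{eq:E0}, this proves (b).

\paragraph{Proof of (d)} If $|R|<\ell$, then $\cA=[m']$, and (d) follows from (vi). Otherwise, \eqref{eq:ball} shows that two things hold throughout the open ball $B(z,\rho)$. The reference $j$ scores strictly below the other $\ell-1$ experts on its list, and every expert outside $\cA$ scores strictly below $j$. By (v), $j\notin T(z)$. Hence $T(z)\subseteq\cA\setminus\{j\}$.

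Suppose that no two experts of $\cA$ tie anywhere in the ball. Then their order is constant there. The experts of $T(z)$ stay above the rest of $\cA$, including $j$, and hence above all other experts. So $T$ is constant on the ball. Thus, if $T$ is not constant, two experts of $\cA$ tie in the ball, and (vi) applies to their hyperplane. \qed

\section{Proof of the reduction to routing, Lemma~\ref{lem:bump}}\label{app:bump}

We first show that a network of bounded width cannot approximate a small planar bump. We then decompose $f_\eta$ into such bumps.

\subsection{Sums of ridge functions miss small bumps}

A \emph{ridge function} on $\R^2$ is a function that is invariant under all translations along some line.

\begin{lemma}\label{lem:ridge}
Let $\Omega\subseteq B(0,\alpha)\subseteq\R^2$ have area $|\Omega|$. Let $G$ be a sum of $W$ measurable ridge functions, and let $J\ge W$ be an integer. Then
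\[
\int_{B(0,3JW\alpha)}(1_\Omega-G)^2\ge(1-W/J)^2|\Omega| .
\]
\end{lemma}
\begin{proof}
We may assume that $G$ is square integrable on this disc. Let the $i$th summand be invariant along the unit vector $u_i$. Let $Q_i$ be the average of the translations by $2\alpha lu_i$ for $0\le l<J$. The operators $Q_i^*Q_i$ are commuting positive contractions on $L^2(\R^2)$. So
\[
U=\prod_{i=1}^W(\Id-Q_i^*Q_i)
\]
is a self-adjoint contraction, and $U\succeq\Id-\sum_iQ_i^*Q_i$.

The translates of $\Omega$ in $Q_i1_\Omega$ are disjoint, so $\|Q_i1_\Omega\|^2=|\Omega|/J$. Hence $\chi=U1_\Omega$ satisfies $\|\chi\|^2\le|\Omega|$ and $\ip{1_\Omega}\chi\ge(1-W/J)|\Omega|$. It is supported in the disc. Since $U$ is a finite combination of translations, it also acts pointwise on $G$, and its $i$th factor annihilates the $i$th summand. Therefore $\int G\chi=\int_\Omega UG=0$. Apply Cauchy--Schwarz to $\int(1_\Omega-G)\chi$.
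\end{proof}

\subsection{Decomposition of the teacher into bumps}

In this subsection, $O(\cdot)$ and $o(\cdot)$ refer to $\eta\downarrow0$. They may depend on $m,k,d,W$, but not on the student.

For a triple $I$, the space $L_I^\perp$ is the plane of vectors supported on $I$ whose coordinates sum to zero. It contains the hexagon
\[
\cH_I=\{y\in L_I^\perp:\max_{i\in I}y_i-\min_{i\in I}y_i<1\}.
\]
The hexagon lies in the open unit disc, and its area $|\cH|$ does not depend on $I$. Note that $\sigma(z_0)^2z_0^2=z_0^b$ for $z_0>0$. Define
\[
\Gamma_n=\frac{9|\cH|}{2\pi}\sum_I\int_{Z_{I,n}}z_0^b\,d\gamma_I(z)>0 .
\]

\paragraph{The norm of the teacher} Let $x_0>0$, and let $n_i\in\{0,1,2,3\}$ be the number of active teacher experts belonging to coordinate $i$. The partial sums of $(1,-2,1)$ are $1,-1,0$, so
\[
f_\eta(x)=\big(\#\{i:n_i=1\}-\#\{i:n_i=2\}\big)\,\sigma(x_0)e_1 .
\]
Call $i$ \emph{partial} if $n_i\in\{1,2\}$. Since $\sum_in_i=3\kappa$, there are three cases, up to a null set of ties.
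\begin{itemize}
\item At most two indices are partial. Then either none is, or their counts are $1$ and $2$. The output is zero.
\item The partial indices form a triple $I$. Then their counts are all $1$ or all $2$, and the output is $\pm3\sigma(x_0)e_1$. Here $x=z+y$ with $z\in Z_{I,n}$ and $y\in\eta z_0\cH_I$, where $n=\kappa+2$ for counts $1$ and $n=\kappa+1$ for counts $2$.
\item At least four indices are partial. Then four coordinates lie in an interval of length $2\eta x_0$. This case contributes $O(\eta^3)$ to the squared norm.
\end{itemize}
The planar Gaussian density is at most $1/(2\pi)$, so
\begin{equation}\label{eq:norm}
\E_\gamma\|f_\eta\|^2\le\eta^2(\Gamma_{\kappa+1}+\Gamma_{\kappa+2})+O(\eta^3).
\end{equation}

\paragraph{The error of the student} For $n\in\{\kappa+1,\kappa+2\}$, let $Z^\eta_{I,n}$ consist of the $z\in Z_{I,n}$ such that $z_0\le\eta^{-1/4}$ and every $z_l$ with $l\in[M]\setminus I$ is farther than $4\sqrt\eta$ from the level. Under $\nu_{3,n,b}$, these conditions hold with probability $1-o(1)$.

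To each $z\in Z^\eta_{I,n}$ attach the disc $\{z+y:y\in L_I^\perp,\ \|y\|<\sqrt\eta\}$. These discs are pairwise disjoint as $I,n,z$ vary. Indeed, at any point $x$ of such a disc, $I$ indexes exactly those of $x_1,\dots,x_M$ that lie within $2\sqrt\eta$ of the $\kappa$th largest. The point $z$ is then the projection of $x$ onto $L_I$.

On the disc, all experts of the $n-3$ higher coordinates are active, and the nine experts of $I$ share the remaining $3$ or $6$ places. For $y\in\eta z_0\cH_I$ they share them equally. Outside the closure of this hexagon they do not, and the output is zero. So, almost everywhere on the disc,
\[
f_\eta(z+y)=\pm3\sigma(z_0)\,1[y\in\eta z_0\cH_I]\,e_1,
\]
with the sign determined by $n$.

Let $\sqrt\eta<\rho$, and suppose that $T$ is constant on $B(z,\rho)$. Then the $e_1$ component of $f'$ on the disc is a sum of at most $W$ ridge functions of $y$. Apply Lemma~\ref{lem:ridge} with $\alpha=\eta^{3/4}$ and $J=\lceil\eta^{-1/8}\rceil$. For small $\eta$ we have $J\ge W$ and $3JW\alpha\le\sqrt\eta$. The planar Gaussian density on the disc is at least $e^{-\eta/2}/(2\pi)$. So the Gaussian integral of $\|f_\eta-f'\|^2$ over the disc is at least
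\[
(1-o(1))\,\frac{9|\cH|}{2\pi}\,\eta^2z_0^b .
\]
Integrating over $z$ and summing over $I$ and $n$ gives
\[
\E_\gamma\|f_\eta-f'\|^2\ge\eta^2\sum_{n\in\{\kappa+1,\kappa+2\}}\Gamma_n\Big(\nu_{3,n,b}[T\text{ is constant on }B(z,\rho)]-o(1)\Big).
\]
Dividing by \eqref{eq:norm} proves Lemma~\ref{lem:bump}. \qed

\end{document}
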